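\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pRS}{p_{\mathrm{RS}}}
\newcommand{\hk}{\hat\kappa}

\title{A Sharp Curvature Threshold for Perceptron Learning\\ with Non-Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Contucci, Gerace and Mingione described the finite-temperature perceptron trained on a Gaussian mixture by a scalar variational potential, assuming that the loss is convex. For ridge regularization we determine how far this assumption can be relaxed. Consider non-increasing margin losses with second derivative in $[-a,b]$, at sampling ratio $\alpha$. The potential gives the limiting quenched pressure for all such losses, all temperatures and all signal strengths if and only if the ridge strength is at least an explicit constant $\kappa_*(\alpha,a,b)$. This constant is strictly below the value $a(1+\sqrt\alpha)^2$ required by log-concavity, so the formula holds for Hamiltonians with a positive fraction of negatively curved directions. Below $\kappa_*$ we construct a bounded monotone loss whose potential has exactly one stationary point, and whose pressure is strictly smaller than the value at that point. Without monotonicity of the loss the threshold is exactly $a(1+\sqrt\alpha)^2$.
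\end{abstract}

\section{Introduction}

Since the work of Gardner and Derrida \cite{Gardner,GD}, the perceptron has been the first model on which to ask whether a few overlaps can describe a high-dimensional learning problem. For convex losses they can. This was shown by the cavity method at positive temperature \cite{ST,Talagrand}, and by Gaussian comparison for empirical risk minimization on Gaussian mixtures \cite{Mignacco}.

Camilli, Contucci, Gerace and Mingione \cite{CCGM} put the finite-temperature Gaussian-mixture problem in variational form. For a concave utility (minus the loss) and a log-concave prior, they bounded the quenched pressure on both sides by nested optimizations of one replica-symmetric potential. An exact formula in the same class followed in \cite{CCGM2}; see also \cite{CCM} for random labels. The lower bounds in these papers rest on log-concavity, whose loss is named in \cite{CCGM} as the main obstacle to further progress. The obstacle is already present for one neuron, because a bounded non-constant loss is never convex.

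Two kinds of results are known without convexity. At positive temperature, \cite{CCGM2} proves upper bounds, and \cite{OpenAI} proves the Parisi-type formula predicted in \cite{GR} for the spherical perceptron with unstructured patterns; see also \cite{CM}. That formula is an infimum over functions and does not say when the optimizer is replica symmetric. At zero temperature, Vilucchio et al.\ \cite{Vilucchio} prove the replica-symmetric formula under the de Almeida--Thouless condition \cite{AT}, Montanari and Saeed \cite{MS} give conditions for a trivial landscape, and Montanari and Zhou \cite{MZ} characterize the replica-symmetric optimizers of the Parisi functional. These criteria have to be checked for each loss, by solving its scalar problem.

In this paper we find the optimal condition on the curvature of the loss alone, for ridge regularization and at every temperature. If the utility satisfies $u''\le a$, the natural guess is the condition $\kappa\ge a(1+\sqrt\alpha)^2$, under which the ridge compensates the negative curvature up to the Marchenko--Pastur edge. We prove that this guess is sharp for general losses. It is not sharp for classification losses, which are monotone in the margin. For them the threshold is a smaller explicit constant $\kappa_*$. Above it the potential of \cite{CCGM} is exact for every signal strength. Below it we give an example in which the fixed-point equations have a unique solution and this solution gives the wrong pressure.

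The proof has three ingredients. First, the mixture is equivalent to unstructured patterns with an amplified empirical mean, which makes the formula of \cite{OpenAI} applicable. Second, the Brascamp--Lieb and Cram\'er--Rao inequalities, used in \cite[Appendix B]{CCGM} on the $N$-dimensional Gibbs measure, remain available for the scalar channel when that measure is no longer log-concave. They show that replica symmetry can break only if $\rho-q$, the difference between the self-overlap and the overlap, exceeds a critical value. Third, for monotone losses we compute the largest value of $\rho-q$ allowed by the fixed-point equations. The counterexample is built to saturate all these inequalities at once.

Section~\ref{sec:main} defines the model and states the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:examples} evaluates the threshold in some examples. Two auxiliary lemmas are in the appendix.

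\section{Definitions and main results}\label{sec:main}

As in \cite{CCGM}, the patterns are
\[
g_\mu=\frac{\lambda}{\sqrt N}\,y_\mu\theta+Z_\mu\in\R^N,\qquad \mu\le M,\qquad M/N\to\alpha\in(0,\infty).
\]
Here $\lambda\ge0$, the labels $y_\mu$ are uniform signs, the $Z_\mu$ are standard Gaussian vectors, and $\theta$ has i.i.d.\ entries with unit second moment. All these variables are independent. For $\kappa,\beta>0$ the Hamiltonian and the quenched pressure are
\[
-H_N(\sigma)=\sum_{\mu\le M}u\Big(\frac{y_\mu g_\mu\cdot\sigma}{\sqrt N}\Big)-\frac\kappa2\|\sigma\|^2,
\qquad
p_N(\beta,\lambda)=\frac1N\E\log\int e^{-\beta H_N(\sigma)}d\sigma ,
\]
and $\langle\cdot\rangle$ is the Gibbs average. This is the model of \cite{CCGM} with $u_y(s)=u(ys)$ and $\phi=0$. Given $a,b>0$, we consider the following hypotheses.
\begin{itemize}
\item[A1)] $u\in C^2(\R)$ is Lipschitz, non-constant and non-positive.
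\item[A2)] $-b\le u''\le a$.
\item[A3)] $u$ is non-decreasing.
\end{itemize}

Let $v,\xi$ be independent standard Gaussians and set
\[
F(x,s)=\log\E_\xi\, e^{\beta u(x+\sqrt s\,\xi)},\qquad X=\rho-q .
\]
Primes denote derivatives in $x$. When the arguments of $F$ are omitted, they are $(\lambda m+\sqrt q\,v,\,X)$. In our setting the potential of \cite{CCGM} is
\begin{multline*}
\Phi=\frac{\beta\delta\rho}2-\frac{\beta^2rX}2+\alpha\,\E F-\lambda\beta mh\\
+\frac{\beta(r+\lambda^2h^2)}{2(\kappa+\delta)}+\frac12\log\frac{2\pi}{\beta(\kappa+\delta)} ,
\end{multline*}
where we now allow any $\delta>-\kappa$. Three of its fixed-point equations are $\beta(\kappa+\delta)X=1$, $m=\beta\lambda hX$ and $q=m^2+\beta^2rX^2$. They eliminate $r,\delta,h$ and leave the following function.

\begin{defn}[Variational potential]
For $0\le q<\rho$ and $m\in\R$ let
\[
\cG(\rho,q,m)=\alpha\,\E F+\frac{\rho-m^2}{2X}+\frac12\log(2\pi X)-\frac{\beta\kappa\rho}2 ,
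\]
\[
U(\rho,m)=\inf_{0\le q<\rho}\cG(\rho,q,m),\qquad \pRS(\beta,\lambda)=\sup_{\rho>0,\ m\in\R}U(\rho,m).
\]
A \emph{stationary point} is a solution $(\rho,q,m)$ of the three remaining fixed-point equations,
\begin{equation}\label{eq:FP}
q=m^2+\alpha X^2\,\E (F')^2,\qquad m=\alpha\lambda X\,\E F',\qquad \beta\kappa=\frac1X+\alpha\,\E F''.
\end{equation}
\end{defn}

\begin{defn}[Threshold]
Let $\varphi$ be the standard Gaussian density. For $z\ge0$ put
\[
n_0=\mathbb P(v>-z),\quad n_1=\E(v+z)_+=zn_0+\varphi(z),\quad n_2=\E(v+z)_+^2=n_0+zn_1,
\]
\[
k(z)=\frac1{\sqrt{\alpha n_2(z)}},\qquad K(z)=\Big(1+\frac1{k(z)}\Big)\big(1+\alpha k(z)n_0(z)\big).
\]
We set $\kappa_*(\alpha,a,b)=aK(z_*)$, where $z_*>0$ is the unique solution of
\begin{equation}\label{eq:zstar}
1-n_0(z)=z\,n_1(z)\Big[\frac ab+\Big(1+\frac ab\Big)k(z)\Big].
\end{equation}
\end{defn}

Lemma~\ref{lem:K} shows that $z_*$ is well defined and that, for every $b$,
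\begin{equation}\label{eq:sandwich}
1+\sqrt{2\alpha}+\frac\alpha2\;<\;\frac{\kappa_*}a\;<\;1+\sqrt{2\alpha}+\alpha\;<\;(1+\sqrt\alpha)^2 .
\end{equation}

\begin{thm}[Exact formula above the threshold]\label{thm:pos}
Assume A1 and A2, and one of the following:
\begin{enumerate}[label=\roman*)]
\item A3 holds and $\kappa\ge\kappa_*(\alpha,a,b)$;
\item $\kappa\ge a(1+\sqrt\alpha)^2$.
\end{enumerate}
Then for every $\beta>0$ and $\lambda\ge0$
\[
\lim_{N\to\infty}p_N(\beta,\lambda)=\pRS(\beta,\lambda).
\]
The function $U$ attains its maximum. At each maximizer $(\rho,m)$ the minimizing $q$ is unique and $(\rho,q,m)$ is a stationary point. In case i), $\pRS$ is also the largest value of $\cG$ at a stationary point.
\end{thm}

\begin{thm}[Counterexamples below the threshold]\label{thm:neg}
Fix $\alpha,a,b,\beta>0$.
\begin{enumerate}[label=\roman*)]
\item If $0<\kappa<\kappa_*(\alpha,a,b)$, there is a bounded $u$ satisfying A1--A3 such that at $\lambda=0$ the system \eqref{eq:FP} has exactly one solution $(\rho,q,0)$, and
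\[
\lim_{N\to\infty}p_N(\beta,0)<\min\{\cG(\rho,q,0),\ \pRS(\beta,0)\}.
\]
\item If $0<\kappa<a(1+\sqrt\alpha)^2$, there is a bounded $u$ satisfying A1 and A2 such that $\lim_{N}p_N(\beta,0)<\pRS(\beta,0)$.
\end{enumerate}
In both cases $\limsup_Np_N(\beta,\lambda)<\pRS(\beta,\lambda)$ for all sufficiently small $\lambda>0$.
\end{thm}

Thus neither constant in Theorem~\ref{thm:pos} can be lowered, at any sampling ratio or temperature. In case i) the failure cannot be repaired by reordering the optimizations or by choosing among fixed points: every variational principle for $\Phi$ that is attained at a stationary point overestimates the pressure. The lower bound of \cite{CCGM} is also false for this utility (Remark~\ref{rem:literal}).

\begin{remark}
Theorem~\ref{thm:pos} goes beyond log-concave Gibbs measures. If $u''(0)=a$, the Hessian of $H_N$ at the origin is $\kappa I-\frac aN\sum_\mu g_\mu g_\mu^\intercal$. For $\kappa_*\le\kappa<a(1+\sqrt\alpha)^2$, a positive fraction of its eigenvalues is negative by the Marchenko--Pastur law. For any $\kappa$, it is negative in the direction $\theta$ once $a\alpha(1+\lambda^2)>\kappa$.
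\end{remark}

The formulas of \cite{CCGM} for the learning observables extend to the same region.

\begin{corollary}[Training loss and generalization error]\label{cor}
In the setting of Theorem~\ref{thm:pos}, suppose that $U$ has a unique maximizer $(\rho^*,m^*)$. Let $q^*$ be the corresponding minimizer and $\nu^*=\lambda m^*+\sqrt{q^*}v+\sqrt{\rho^*-q^*}\,\xi$. Then, with $(g',y')$ a fresh example,
\begin{align*}
\frac1M\sum_{\mu\le M}\E\Big\langle u\Big(\frac{y_\mu g_\mu\cdot\sigma}{\sqrt N}\Big)\Big\rangle
&\longrightarrow \E\,\frac{\E_\xi\, u(\nu^*)e^{\beta u(\nu^*)}}{\E_\xi\, e^{\beta u(\nu^*)}},\\
\E\langle\one\{y'g'\cdot\sigma<0\}\rangle&\longrightarrow\mathbb P\big(v>\lambda m^*/\sqrt{\rho^*}\big).
\end{align*}
\end{corollary}

\section{Proofs}\label{sec:proofs}

\paragraph{Roadmap of the proof} Section~\ref{sec:sphere} reduces the mixture to a spherical perceptron and proves $\limsup p_N\le\pRS$ without curvature assumptions. Section~\ref{sec:conv} shows that the Parisi functional has a replica-symmetric minimizer when $X$ is small enough (Proposition~\ref{prop:stable}), and gives the sharp bound on $X$ for monotone utilities (Proposition~\ref{prop:apriori}). The constant $\kappa_*$ is the point where these two estimates meet. Sections~\ref{sec:pressure} and~\ref{sec:errors} deduce Theorem~\ref{thm:pos} and Corollary~\ref{cor}. Section~\ref{sec:counter} constructs the counterexamples.

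\medskip
The substitution $u(s)\mapsto\beta u(s/\sqrt\beta)$ preserves each of A1--A3, and so does its inverse. Together with $\sigma\mapsto\sqrt\beta\sigma$ and $(\rho,q,m)\mapsto(\beta\rho,\beta q,\sqrt\beta m)$, it sets the temperature to one and shifts $p_N$ and $\cG$ by the same constant. \emph{From now on $\beta=1$.} We write
\[
\hk=\hk(\rho,q,m)=\frac1X+\alpha\,\E F''.
\]
The equation $2\partial_sF=F''+(F')^2$ and Gaussian integration by parts give, as in \cite[Section 3.2]{CCGM} and without any use of concavity,
\begin{equation}\label{eq:dG}
\begin{gathered}
\partial_q\cG=\frac{q-m^2-\alpha X^2\E(F')^2}{2X^2},\qquad
(\partial_\rho+\partial_q)\cG=\frac{\hk-\kappa}2,\\
\partial_m\cG=\alpha\lambda\E F'-\frac mX,\qquad
\partial_q\E(F')^2=\E(F'')^2-2\E(F')^2F''.
\end{gathered}
\end{equation}
These derivatives are continuous up to $q=0$. We shall also use Danskin's theorem \cite{Danskin}: for a minimum of $C^1$ functions over a compact set, the left and right derivatives in a parameter are respectively the largest and the smallest derivative among the minimizers.

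\subsection{Reduction to the sphere}\label{sec:sphere}

Let $\zeta:[0,\rho]\to[0,1]$ be non-decreasing, $\chi_\zeta(t)=\int_t^\rho\zeta$, and let $B$ be a standard Brownian motion. Define
\begin{align*}
V_w(\zeta)&=\sup_\eta\E\Big[w\Big(B_\rho+\int_0^\rho\zeta\eta\,dt\Big)-\frac12\int_0^\rho\zeta\eta^2dt\Big],\\
\mathcal S(\zeta)&=\frac12\int_0^\rho\Big(\frac1{\chi_\zeta(t)}-\frac1{\rho-t}\Big)dt\in[0,\infty],
\end{align*}
where $\eta$ ranges over progressively measurable controls with $\E\int\zeta\eta^2<\infty$. Write $S_\mu=Z_\mu\cdot\sigma/\sqrt N$. The only spin-glass theorem we import is the following.

\begin{thm}[{\cite[main theorem]{OpenAI}}]\label{thm:OA}
Let $w$ be bounded and continuous, and let $\omega_N$ be the uniform probability on $\{\|\sigma\|^2=N\}$. Then, in probability and with $\rho=1$,
\[
\frac1N\log\int e^{\sum_{\mu\le\lfloor\alpha N\rfloor}w(S_\mu)}\omega_N(d\sigma)\longrightarrow\inf_\zeta\{\alpha V_w(\zeta)+\mathcal S(\zeta)\}.
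\]
\end{thm}

Set $Q_{11}=\|\sigma\|^2/N$ and
\[
\cP_w(\rho,\zeta)=\alpha V_w(\zeta)+\mathcal S(\zeta)+\frac12\log(2\pi e\rho)-\frac{\kappa\rho}2,
\qquad \cF_w(\rho)=\inf_\zeta\cP_w(\rho,\zeta).
\]
Lemma~\ref{lem:shell} deduces from Theorem~\ref{thm:OA} that, for Lipschitz $w$ and fixed $0<\epsilon<\rho/2$,
\begin{equation}\label{eq:shell}
\frac1N\log\int_{|Q_{11}-\rho|\le\epsilon}e^{\sum_{\mu\le M} w(S_\mu)-\frac\kappa2\|\sigma\|^2}d\sigma=\cF_w(\rho)+O(\epsilon)
\end{equation}
with probability tending to one.

For step functions $\zeta$, the value $V_w(\zeta)$ is given by the usual Cole--Hopf recursion \cite{AC,OpenAI}. Let $F_w$ be the function $F$ built from $w$ in place of $u$, and let $\zeta_q=\one_{[q,\rho]}$. Then
\begin{equation}\label{eq:PRS}
\cP_w(\rho,\zeta_q)=\alpha\,\E F_w(\sqrt q\,v,X)+\frac\rho{2X}+\frac12\log(2\pi X)-\frac{\kappa\rho}2 .
\end{equation}

\begin{lemma}[Amplified mean]\label{lem:rot}
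Let $\gamma=\sqrt{1+\alpha\lambda^2}$ and $\bar S=M^{-1}\sum_\mu S_\mu$. After a random rotation of $\sigma$, the margins $y_\mu g_\mu\cdot\sigma/\sqrt N$ have the joint law of $S_\mu+(\gamma_N-1)\bar S$, where $\gamma_N$ does not depend on $\sigma$ and $\gamma_N\to\gamma$ in probability.
\end{lemma}

\begin{proof}
Rename $y_\mu Z_\mu$ as $Z_\mu$, let $\bar Z$ be the empirical mean of these vectors, and put $\bar g=\bar Z+\lambda\theta/\sqrt N$. Then $y_\mu g_\mu=(Z_\mu-\bar Z)+\bar g$. The centered vectors are independent of $(\bar Z,\theta)$, and their joint law is rotation invariant. Let $\gamma_N=\|\bar g\|/\|\bar Z\|$ and choose an orthogonal matrix $O=O(\bar Z,\theta)$ with $O\bar g=\gamma_N\bar Z$. The vectors $Z'_\mu=O(Z_\mu-\bar Z)+\bar Z$ are again independent standard Gaussians, with mean $\bar Z$, and $Oy_\mu g_\mu=Z'_\mu+(\gamma_N-1)\bar Z$. Finally $\|\bar Z\|^2\to1/\alpha$ and $\|\bar g\|^2\to1/\alpha+\lambda^2$.
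\end{proof}

We work in this representation, on the event $\|Z\|_{\rm op}\le(2+\sqrt\alpha)\sqrt N$, whose probability tends to one. On this event $|\bar S|\le C\sqrt{Q_{11}}$. Hence, on sets where $Q_{11}$ is bounded, replacing $\gamma_N$ by $\gamma$ changes the Hamiltonian by $o(N)$.

It suffices to prove our statements on $N^{-1}\log\int e^{-H_N}$ in probability. Indeed this variable is at most $\frac12\log(2\pi/\kappa)$, and by Jensen's inequality it is at least $-C-CN^{-3/2}\sum_\mu\|g_\mu\|$, so it is bounded in $L^2$.

Given $0\le q<\rho$ and $\bar s\in\R$, define
\begin{equation}\label{eq:w}
m=\frac{\alpha\lambda\bar s}\gamma,\qquad c=\frac{(\gamma-1)\bar s}{\gamma X},\qquad
w(x)=u\big(x+(\gamma-1)\bar s\big)+c\,(x-\bar s).
\end{equation}
Since $u$ is Lipschitz,
\begin{equation}\label{eq:cell}
\sum_\mu u\big(S_\mu+(\gamma-1)\bar S\big)=\sum_\mu w(S_\mu)+O\big(N|\bar S-\bar s|\big).
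\end{equation}
We have $(\gamma-1)\bar s+cX=\lambda m$ and $\alpha(c^2X/2-c\bar s)=-m^2/(2X)$. Completing the square and using \eqref{eq:PRS}, we get
\begin{equation}\label{eq:tilt}
\begin{gathered}
F_w(x,X)=F(x+\lambda m,X)+c(x-\bar s)+c^2X/2,\\
\cP_w(\rho,\zeta_q)=\cG(\rho,q,m).
\end{gathered}
\end{equation}

\begin{prop}[Upper bound]\label{prop:upper}
Assume A1. Let $\mathcal C\subset(0,\infty)\times\R$ be relatively closed and $A>\sup_{\mathcal C}U$. With probability tending to one, the integral of $e^{-H_N}$ over $\{(Q_{11},\alpha\lambda\bar S/\gamma)\in\mathcal C\}$ is at most $e^{NA}$. In particular $\limsup_Np_N\le\pRS$. For $\lambda=0$ one has $p_N\to\sup_\rho\cF_u(\rho)$.
\end{prop}

\begin{proof}
Since $u\le0$, for $L$ large the region $Q_{11}\notin[1/L,L]$ contributes at most $e^{N(A-1)}$. In the rest of the domain of integration, $(Q_{11},\bar S)$ ranges over a compact set. For each point $(\rho,\bar s)$ of this set choose $q$ with $\cG(\rho,q,\alpha\lambda\bar s/\gamma)<A$. By \eqref{eq:cell}, \eqref{eq:shell} and \eqref{eq:tilt}, a small neighborhood of the point contributes at most $e^{NA'}$ for some $A'<A$. A finite cover proves the first claim. For $\lambda=0$ we have $\gamma_N=1$, and the same covering with both sides of \eqref{eq:shell} for $w=u$ proves the last one.
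\end{proof}

\subsection{Curvature estimates}\label{sec:conv}

Put $b_s=b/(1+bs)$ and, if $as<1$, $a_s=a/(1-as)$. Given $w$, let $\langle\cdot\rangle_{x,s}$ be the average over a real variable $S$ with density proportional to $e^{w(S)-(S-x)^2/(2s)}$.

\begin{lemma}\label{lem:curv}
Let $w\in C^2$ be Lipschitz with $-b\le w''\le a$, and let $s>0$. Then $F_w'=\langle w'(S)\rangle_{x,s}$ and
\begin{equation}\label{eq:BLCR}
\big\langle 1-sw''(S)\big\rangle_{x,s}^{-1}\ \le\ 1+sF_w''(x,s)=\frac{\operatorname{Var}_{x,s}(S)}s\ \le\ \big\langle(1-sw''(S))^{-1}\big\rangle_{x,s},
\end{equation}
where the upper bound requires $as<1$. In particular $F_w''>-b_s$, and $F_w''<a_s$ if $as<1$.
\end{lemma}

\begin{proof}
The identities follow by differentiation. The lower bound is the Cram\'er--Rao inequality, which needs no log-concavity. For $as<1$ the density is strictly log-concave, and the upper bound is the Brascamp--Lieb inequality \cite{BL}. The last bounds are strict because a Lipschitz function cannot have $w''\equiv a$ or $w''\equiv-b$.
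\end{proof}

Define
\[
\Delta_\kappa(s)=\frac1{s^2}-(\alpha-1)ab-\kappa(a-b)-2ab\kappa s ,
\]
which is decreasing in $s>0$ when $\kappa\ge0$. For $as<1$ and any real $\kappa$, direct expansion gives
\begin{equation}\label{eq:Delta}
\frac{\Delta_\kappa(s)}{(1-as)(1+bs)}=\frac1{s^2}-\alpha a_sb_s-(a_s-b_s)\Big(\kappa-\frac1s\Big).
\end{equation}
Hence every bounded random variable $J$ with $\frac1s+\alpha\E J=\kappa$ satisfies
\begin{equation}\label{eq:key}
\frac1{s^2}-\alpha\,\E J^2=\frac{\Delta_\kappa(s)}{(1-as)(1+bs)}+\alpha\,\E(a_s-J)(J+b_s).
\end{equation}
For $s=X$ and $J=F''$, non-negativity of the left-hand side is the de Almeida--Thouless condition. That condition is only local. We now show that the stronger condition $\Delta\ge0$ gives global optimality.

\begin{prop}[Criterion for replica symmetry]\label{prop:stable}
Let $w$ be as in Lemma~\ref{lem:curv}, $0\le q<\rho$ and $q_0\ge0$. Evaluate $F_w$ at $(\sqrt q\,v,X)$ and put $\hk=1/X+\alpha\E F_w''$. Suppose that $q=q_0+\alpha X^2\E(F_w')^2$ and
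\begin{equation}\label{eq:stable}
\hk\ge0,\qquad aX<1,\qquad\Delta_{\hk}(X)\ge0 .
\end{equation}
Then $\zeta_q$ minimizes $\cP_w(\rho,\zeta)-q_0/(2\chi_\zeta(0))$ among all $\zeta$ with $\mathcal S(\zeta)<\infty$, and no $\zeta_{q'}$ with $q'\ne q$ does.
\end{prop}

\begin{proof}
Let $f(t,x)=F_w(x,\rho-t)$ for $t\ge q$, and $f(t,x)=\E F_w(x+\sqrt{q-t}\,v,X)$ for $t\le q$. Define
\begin{equation}\label{eq:Y}
dY_t=\zeta_q(t)f'(t,Y_t)\,dt+dB_t,\qquad Y_0=0,\qquad J_t=f''(t,Y_t).
\end{equation}
Both $f'$ and $f''$ are bounded, and $2\partial_tf+f''+\zeta_q(f')^2=0$. By It\^o's formula, $df'(t,Y_t)=J_t\,dB_t$, the process $J$ is a martingale on $[0,q]$, and $\frac d{dt}\E J_t=-\E J_t^2$ on $[q,\rho)$.

\emph{Step 1: two positive functions.} For $t\in[q,\rho)$ write $s=\rho-t$ and
\[
\Gamma(t)=\frac1s+\alpha\E J_t-\hk,\qquad\text{so that}\qquad\Gamma(q)=0,\quad\dot\Gamma(t)=\frac1{s^2}-\alpha\E J_t^2 .
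\]
Apply \eqref{eq:key} with $\hk+\Gamma(t)$ in place of $\kappa$. Its last term is positive by Lemma~\ref{lem:curv}, and $\Delta_{\hk}(s)\ge\Delta_{\hk}(X)\ge0$. With \eqref{eq:Delta} this gives
\[
\dot\Gamma>\frac{\Delta_{\hk}(s)}{(1-as)(1+bs)}-(a_s-b_s)\Gamma\ge-(a_s-b_s)\Gamma .
\]
Therefore $\Gamma>0$ on $(q,\rho)$ and $\dot\Gamma(q)>0$. The latter implies $\alpha X^2\E J_t^2\le\alpha X^2\E J_q^2<1$ for $t\le q$. Hence
\[
D(t)=\int_t^q\big(1-\alpha X^2\E J_{t'}^2\big)\,dt'>0\qquad(0\le t<q).
\]
The It\^o isometry and the equation for $q$ give $D(0)=q_0+\alpha X^2f'(0,0)^2$.

\emph{Step 2: comparison.} Fix $\zeta$ with $\mathcal S(\zeta)<\infty$. Write $\chi=\chi_\zeta$ and $\chi_q(t)=\chi_{\zeta_q}(t)=\min(X,\rho-t)$. The ratio $\chi(t)/(\rho-t)$ is the mean of $\zeta$ on $[t,\rho]$, so it is positive, non-decreasing and at most one. In particular $\chi_q/\chi$ is bounded, and
\[
\eta_t=\frac{Xf'(0,0)}{\chi(0)}+\int_0^t\frac{\chi_q}{\chi}\,J\,dB
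\]
is an admissible control. Integrating by parts with $d\chi=-\zeta\,dt$, we find
\begin{align*}
\int_0^\rho\zeta\eta\,dt&=Xf'(0,0)+\int_0^\rho\chi_qJ\,dB,\\
\E\int_0^\rho\zeta\eta^2dt&=\frac{X^2f'(0,0)^2}{\chi(0)}+\int_0^\rho\frac{\chi_q^2}\chi\,\E J^2dt .
\end{align*}
The first quantity does not depend on $\zeta$. For $\zeta=\zeta_q$ the control is $f'(t,Y_t)$, which is optimal. So, with $\pi=1/\chi-1/\chi_q$, twice the difference between the values of our functional at $\zeta$ and at $\zeta_q$ is at least
\[
-D(0)\pi(0)+\int_0^\rho\pi\,\big(1-\alpha\chi_q^2\,\E J^2\big)dt
=\int_0^qD\,\frac\zeta{\chi^2}\,dt+\int_q^\rho\Omega\,\dot\Gamma\,dt ,
\]
where $\Omega=s^2\pi=s\,(s/\chi-1)$. The first integral on the right is non-negative. The function $\Omega$ is continuous, non-negative and non-increasing in $t$. Thus for $q<T<\rho$
\[
\int_q^T\Omega\,\dot\Gamma\,dt=\Omega(T)\Gamma(T)-\int_q^T\Gamma\,d\Omega\ \ge\ -\int_q^T\Gamma\,d\Omega\ \ge\ 0 ,
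\]
and minimality follows on letting $T\to\rho$. If $\zeta=\zeta_{q'}$ with $q'<q$, the integral containing $D$ is positive. If $q'>q$, then $\Omega(q)>0=\Omega(q')$, so $-\int\Gamma\,d\Omega>0$.
\end{proof}

\begin{remark}
Step 2 bounds the Parisi functional from below by an affine function of $1/\chi$. Convexity in this variable is used at zero temperature in \cite{MZ}. Following the Hessian along the flow \eqref{eq:Y} is familiar from the Polchinski equation \cite{BBD}. What makes Step 1 work here is that $\Delta$ is monotone along the flow.
\end{remark}

Next we bound $X$. For $z\ge0$ define $X_z\in(0,1/a)$ by
\begin{equation}\label{eq:Xz}
X_z\,a_{X_z}=k(z),\qquad\text{so that}\qquad aK(z)\,X_z=1+\alpha k(z)n_0(z).
\end{equation}
As $z$ increases, $X_z$ decreases to $0$. By Lemma~\ref{lem:K}, $K(z)$ increases to infinity, and
\begin{equation}\label{eq:sign}
\Delta_{aK(z)}(X_z)\ \text{ has the sign of }\ z-z_* .
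\end{equation}

\begin{prop}[Bound on $X$ for monotone utilities]\label{prop:apriori}
Assume A1--A3. If $(\rho,q,m)$ satisfies $q\ge\alpha X^2\E(F')^2$ and $\hk=aK(z)$ for some $z\ge0$, then $X\le X_z$.
\end{prop}

\begin{proof}
We have $F'>0$, hence $q>0$. The function $\psi(v)=XF'(\lambda m+\sqrt q\,v,X)/\sqrt q$ is positive, and $\psi'=XF''$. Moreover
\begin{equation}\label{eq:psi}
\alpha\,\E\psi^2\le1,\qquad\hk X=1+\alpha\,\E\, v\psi .
\end{equation}
Since $\E\,v\psi\le\E\,v_+\psi\le(2\alpha)^{-1/2}=k(0)n_0(0)$, we get $\hk X\le aK(0)X_0$, and so $X\le X_0$. Thus $X=X_t$ for some $t\ge0$, and $\psi'\le k(t)$ by Lemma~\ref{lem:curv}.

We compare $\psi$ with $\psi_t(v)=k(t)(v+t)_+$, which satisfies $\alpha\E\psi_t^2=1$. With $\vartheta=\varphi(t)/n_1(t)\in(0,1]$, decompose
\[
v=v\,\one_{\{v\le-t\}}+\vartheta\,(v+t)_++\big((1-\vartheta)v-\vartheta t\big)\one_{\{v>-t\}} .
\]
Multiply by $\psi-\psi_t$ and take expectations. The first term is non-positive because $\psi\ge0=\psi_t$ on $\{v\le-t\}$. The second is non-positive because $\E\psi_t\psi\le\E\psi_t^2$ by Cauchy--Schwarz. In the third, conditionally on $v>-t$, the function $(1-\vartheta)v-\vartheta t$ is centered and non-decreasing while $\psi-\psi_t$ is non-increasing. So this term is non-positive by Chebyshev's association inequality.

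We conclude that $\E\,v\psi\le\E\,v\psi_t=k(t)n_0(t)$. By \eqref{eq:Xz} and \eqref{eq:psi}, $\hk\le aK(t)$. Hence $z\le t$ and $X=X_t\le X_z$.
\end{proof}

\subsection{The quenched pressure}\label{sec:pressure}

We first record some properties of $U$ under A1. If $m^2\ge\rho$, letting $q\to\rho$ shows that $U=-\infty$. If $m^2<\rho$, then $\cG\to+\infty$ as $q\to\rho$, locally uniformly. So in this region $U$ is continuous and the infimum in $q$ is attained. The choice $q=m^2$ gives
\begin{equation}\label{eq:coercive}
U(\rho,m)\le\tfrac12\log\big(2\pi e(\rho-m^2)\big)-\tfrac12\kappa\rho .
\end{equation}
Thus $U$ has compact superlevel sets and attains its maximum.

Every minimizing $q$ satisfies $\partial_q\cG=0$. For $q>0$ this is clear. For $q=0$, the condition $\partial_q\cG\ge0$ and \eqref{eq:dG} force $m=0$ and $F'(0,\rho)=0$, so the derivative vanishes again.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
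\textbf{The criterion holds.} Let $(\rho,m)$ maximize $U$. By Danskin's theorem some minimizer $q$ has $\partial_\rho\cG\ge0$, that is, $\hk\ge\kappa$. We claim that it satisfies \eqref{eq:stable}.

In case i), $\hk=aK(z)$ for some $z\ge z_*$. Proposition~\ref{prop:apriori} gives $X\le X_z<1/a$, and \eqref{eq:sign} gives $\Delta_{\hk}(X)\ge\Delta_{\hk}(X_z)\ge0$. This argument also applies to every stationary point.

In case ii) we use the bound $\hk X\le1+\sqrt\alpha$. For $q>0$ it follows from \eqref{eq:psi}, which does not require A3, and Cauchy--Schwarz. If the minimizer is $q=0$, then for small $q'>0$
\[
2(\rho-q')^2\,\partial_q\cG(\rho,q',0)=q'\big(1-\alpha X^2F''(0,X)^2\big)+o(q').
\]
Minimality gives $\alpha X^2F''(0,X)^2\le1$, and the bound follows again. Hence $aX<1$ and
\[
\Delta_{\hk}(X)\ge\Delta_{\hk}\Big(\frac{1+\sqrt\alpha}{\hk}\Big)
=\big(\hk-a(1+\sqrt\alpha)^2\big)\Big(\frac{\hk}{(1+\sqrt\alpha)^2}+b\Big)\ge0 .
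\]

\textbf{Stationarity.} Apply Proposition~\ref{prop:stable} with $w=u(\cdot+\lambda m)$ and $q_0=m^2$. By \eqref{eq:PRS}, the functional there equals $\cG(\rho,q',m)$ at $\zeta_{q'}$. So $q$ is the only minimizer of $\cG(\rho,\cdot,m)$. By Danskin's theorem the partial derivatives of $U$ exist at $(\rho,m)$ and equal those of $\cG$. They vanish at a maximum, so $(\rho,q,m)$ solves \eqref{eq:FP}.

\textbf{Lower bound.} Let $(\rho,q,m)$ be any stationary point satisfying \eqref{eq:stable}, and let $\cG$ denote its value. We show that $\liminf_Np_N\ge\cG$. Together with Proposition~\ref{prop:upper}, this proves all the remaining claims.

Take $\bar s=\gamma X\,\E F'$ in \eqref{eq:w}. The value of $m$ defined there agrees with ours by \eqref{eq:FP}, and $c=(\gamma-1)\E F'$. By \eqref{eq:tilt}, at $(\sqrt q\,v,X)$ we have $F_w'=F'+c$ and $F_w''=F''$. Therefore $X\,\E F_w'=\bar s$ and
\[
\alpha X^2\E(F_w')^2=\alpha X^2\big[\E(F')^2+(\gamma^2-1)(\E F')^2\big]=\alpha X^2\E(F')^2+m^2=q .
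\]
Proposition~\ref{prop:stable}, now with $q_0=0$, gives $\cF_w(\rho)=\cP_w(\rho,\zeta_q)=\cG$.

It remains to localize $\bar S$. For $|\tau|\le1$ let $w_\tau(x)=w(x)+\tau(x-\bar s)$. Then
\[
\E F_{w_\tau}(\sqrt q\,v,X)=\E F_w(\sqrt q\,v+\tau X,X)-\tau\bar s+\tau^2X/2 .
\]
The derivative at $\tau=0$ is $X\E F_w'-\bar s=0$, so $\cF_{w_\tau}(\rho)\le\cP_{w_\tau}(\rho,\zeta_q)\le\cG+C\tau^2$. Consider the integral \eqref{eq:shell} for $w$, over the shell $|Q_{11}-\rho|\le\epsilon^3$. Its exponential rate is $\cG+O(\epsilon^3)$. By \eqref{eq:shell} for $w_{\pm\tau}$ with $\tau>0$, the part where $|\bar S-\bar s|>\epsilon$ has rate at most
\[
\cG+C\tau^2-\alpha\tau\epsilon+O(\epsilon^3).
\]
For $\tau=\alpha\epsilon/(2C)$ and $\epsilon$ small, this part is negligible. On the remaining part \eqref{eq:cell} applies and gives $\liminf_Np_N\ge\cG-O(\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\subsection{Training and generalization errors}\label{sec:errors}

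\begin{proof}[Proof of Corollary~\ref{cor}]
Let a subscript $\tau$ refer to the utility $(1+\tau)u$. Let $(\rho_\tau,m_\tau)$ maximize $U_\tau$, and let $q_\tau$ minimize the unperturbed function $\cG(\rho_\tau,\cdot,m_\tau)$. By \eqref{eq:coercive} and uniqueness, $(\rho_\tau,q_\tau,m_\tau)\to(\rho^*,q^*,m^*)$ as $\tau\to0$. Proposition~\ref{prop:upper} gives
\[
\limsup_Np_{N,\tau}\le\cG_\tau(\rho_\tau,q_\tau,m_\tau)\le\pRS+\tau\,\partial_\tau\cG_\tau(\rho^*,q^*,m^*)\big|_{\tau=0}+o(\tau)
\]
for both signs of $\tau$. Since $p_{N,\tau}$ is convex in $\tau$ and $p_{N,0}\to\pRS$, its derivative at $0$ converges to the coefficient of $\tau$. This is the first formula.

For the second, let $M_1=\theta\cdot\sigma/N$, in the original coordinates. The error on a fresh example is the average under $\E\langle\cdot\rangle$ of $\mathbb P_v(v>\lambda M_1/\sqrt{Q_{11}})$. By Proposition~\ref{prop:upper} and the lower bound above, $(Q_{11},\alpha\lambda\bar S/\gamma)\to(\rho^*,m^*)$ in probability under $\E\langle\cdot\rangle$. Here $\gamma_N\bar S=\bar g\cdot\sigma/\sqrt N$, in the notation of Lemma~\ref{lem:rot}. Given $(\theta,\bar g)$, the law of $\sigma$ is invariant under the rotations fixing $\bar g$. So the component of $\sigma$ orthogonal to $\bar g$ contributes $o(1)$ to $M_1$, and
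\[
M_1=\frac{\theta\cdot\bar g}{\sqrt N\,\|\bar g\|^2}\,\gamma_N\bar S+o(1)=\frac{\alpha\lambda}\gamma\,\bar S+o(1)\longrightarrow m^* .\qedhere
\]
\end{proof}

\subsection{Counterexamples}\label{sec:counter}

In this section $\lambda=0$ unless stated otherwise. Then $m=0$ at stationary points, and we omit it. Write $p=\lim_Np_N=\sup_\rho\cF_u(\rho)$. By Lemma~\ref{lem:shell}, $\cF_u$ is continuous and locally semiconvex in $\sqrt\rho$. Since $\cF_u\le U$, the supremum is attained by \eqref{eq:coercive}.

Call a stationary point \emph{unstable} if $\alpha X^2\E(F'')^2>1$. The first part of the next lemma adapts Toninelli's argument for the Sherrington--Kirkpatrick model \cite{Toninelli}.

\begin{lemma}\label{lem:AT}
Assume A1 and A2. At an unstable stationary point, $\cF_u(\rho)<\cG(\rho,q)$. If all stationary points are unstable, then $p<\pRS$.
\end{lemma}

\begin{proof}
We use the notation \eqref{eq:Y} with $w=u$. For $q<q'<\rho$ let $\zeta^\vartheta=\vartheta\one_{[q,q')}+\one_{[q',\rho]}$. Then
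\[
V_u(\zeta^\vartheta)=\vartheta^{-1}\,\E_v\log\E_\xi\, e^{\vartheta f(q',\,\sqrt q\,v+\sqrt{q'-q}\,\xi)} .
\]
Its derivative at $\vartheta=1$ is $\E[f(q',Y_{q'})-f(q,Y_q)]=\frac12\int_q^{q'}\E f'(t,Y_t)^2dt$. Therefore
\[
\partial_\vartheta\cP_u(\rho,\zeta^\vartheta)\big|_{\vartheta=1}
=\frac12\int_q^{q'}\Big[\alpha\,\E f'(t,Y_t)^2-\int_0^t\chi_q^{-2}\Big]dt .
\]
The bracket vanishes at $t=q$ by \eqref{eq:FP}, and its right derivative there is $\alpha\E(F'')^2-X^{-2}>0$. So for $q'$ close to $q$, lowering $\vartheta$ slightly from $1$ lowers $\cP_u$. This proves the first claim.

Suppose now that $p=\pRS$. Let $\rho$ maximize $\cF_u$ and let $q$ minimize $\cG(\rho,\cdot)$. Then $p=\cF_u(\rho)\le\cG(\rho,q)\le\pRS$, so equality holds throughout. Semiconvexity at a maximum gives, for $\rho'$ near $\rho$,
\[
\cG(\rho',q)\ge\cF_u(\rho')\ge\cG(\rho,q)-C(\rho'-\rho)^2 .
\]
Hence $\partial_\rho\cG=0$ and $(\rho,q)$ is stationary. By the first claim it is not unstable.
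\end{proof}

The monotone example has to meet two requirements. Equality in Proposition~\ref{prop:apriori} asks that $u'$ vanish on a half-line and grow with slope $a$ on the other. The last term of \eqref{eq:key} is small only if $u''$ is mostly equal to $a$ or $-b$. We meet both by covering the flat half-line with a sawtooth, whose teeth are wide compared with the thermal noise and narrow compared with the quenched noise.

\begin{proof}[Proof of Theorem~\ref{thm:neg} i)]
Multiplying $a$ and $b$ by a common factor in $(0,1]$ shrinks the class A2 and multiplies $\kappa_*$ by that factor. We may therefore assume that $\kappa=aK(z)$ with $0<z<z_*$. Fix $\bar X\in(X_z,1/a)$.

A \emph{tooth} on an interval $[s_1,s_2]$ is the function $\min\{a(s-s_1),b(s_2-s)\}$. Let $R$ be a large perfect square. Let $T_R$ consist of one tooth on $[-R,R^2]$ and of consecutive teeth of width $\sqrt R$ covering $[-R^2,-R]$, and let it vanish elsewhere. Define $u=u_R$ by
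\[
u'(s)=\frac12\int_{s-1}^{s+1}T_R,\qquad u(+\infty)=0 .
\]
This function is bounded and satisfies A1--A3. Below, constants do not depend on $R$.

\textbf{Step 1: the large-scale profile.} We have $0\le u'(s)\le a(s+R)_++C\sqrt R$ everywhere, and $u'(s)=a(s+R)_++O(\sqrt R)$ for $s=O(R)$. For $X\le\bar X$, minus the log-density of $\langle\cdot\rangle_{x,X}$ has second derivative at least $1/\bar X-a>0$. Its mode $S_0$ therefore satisfies
\begin{equation}\label{eq:mode}
x=S_0-Xu'(S_0),\qquad\big\langle(S-S_0)^2\big\rangle_{x,X}\le(1/\bar X-a)^{-1},
\end{equation}
where the inequality follows by integration by parts. Thus $F'(x,X)=u'(S_0)+O(1)$. The map $j\mapsto a(x+R+Xj)_+$ is increasing and contracts by the factor $a\bar X<1$. Its fixed point is $a_X(x+R)_+$. Comparing $j=u'(S_0)$ with this fixed point, we find that $f_R(t,X)=F'(Rt,X)/R$ satisfies
\begin{equation}\label{eq:profile}
0\le f_R\le a_X(t+1)_++CR^{-1/2},\qquad f_R\longrightarrow a_X(t+1)_+ .
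\end{equation}
The convergence is uniform for bounded $t$ and $X\le\bar X$. Also $f_R'=\partial_tf_R=F''$ is bounded uniformly in $R$, by Lemma~\ref{lem:curv}.

\textbf{Step 2: there is exactly one stationary point.} With $\ell=\sqrt q/R$, which is positive because $F'>0$, the system \eqref{eq:FP} reads
\begin{equation}\label{eq:FPR}
\alpha X^2\,\E f_R(\ell v,X)^2=\ell^2,\qquad\frac1X+\frac\alpha\ell\,\E\,vf_R(\ell v,X)=\kappa .
\end{equation}
We first show that, for large $R$,
\begin{equation}\label{eq:lower}
X\le\bar X,\quad\hk\le\kappa,\quad q\ge\alpha X^2\E(F')^2\quad\Longrightarrow\quad X\ge\frac1{\kappa+\alpha b},\quad\ell\ge\frac1C .
\end{equation}
The bound on $X$ follows from $F''\ge-b$. If $\ell\le1$, then \eqref{eq:profile} gives $\E f_R(\ell v,X)^2\ge\frac{a^2}2\,\mathbb P(0\le v\le1)$, and the bound on $\ell$ follows.

At a stationary point $X\le X_z$ by Proposition~\ref{prop:apriori}, so \eqref{eq:lower} applies. Moreover $\ell\le C$. Otherwise, along a sequence with $R,\ell\to\infty$, \eqref{eq:profile} and \eqref{eq:FPR} would give $1\le\alpha k(z)^2/2$, which is false for $z>0$. So the solutions of \eqref{eq:FPR} stay in a compact subset of $(0,\bar X)\times(0,\infty)$.

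On compact subsets the left-hand sides of \eqref{eq:FPR} converge in $C^1$. Indeed, derivatives in $\ell$ can be put on the Gaussian density. For derivatives in $X$ we use
\begin{align*}
\partial_Xf_R&=\tfrac12(f_R^2)'+\tfrac12R^{-2}f_R'',\\
\partial_X(f_R^2)&=\tfrac23(f_R^3)'+R^{-2}\big[\tfrac12(f_R^2)''-(f_R')^2\big].
\end{align*}
After integration by parts, and up to $O(R^{-2})$, every first derivative is a combination of Gaussian averages of $f_R$, $f_R^2$, $f_R^3$ times polynomials. These converge uniformly by \eqref{eq:profile}.

The limiting system is $Xa_X=k(1/\ell)$ and $1/X+\alpha a_Xn_0(1/\ell)=\kappa$. The first equation says that $X=X_{1/\ell}$, and the second then says that $aK(1/\ell)=\kappa$. The only solution is $(X,\ell)=(X_z,1/z)$. Its Jacobian is invertible, since $\partial_X(Xa_X)>0$ and $K'(z)>0$. By $C^1$ convergence and the inverse function theorem, for large $R$ there is exactly one stationary point $(\rho_R,q_R)$, and along these points $(X,\ell)\to(X_z,1/z)$.

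\textbf{Step 3: it is unstable.} Apply \eqref{eq:key} with $s=X$ and $J=F''$. We have $\Delta_\kappa(X)\to\Delta_\kappa(X_z)$, which is negative by \eqref{eq:sign}. So it suffices to show that
\begin{equation}\label{eq:saturate}
\E\,(a_X-F'')(F''+b_X)\longrightarrow0 .
\end{equation}
The integrand is bounded. Fix $L$ and consider $|x|\le LR$. Then $S_0=O(R)$, and $T_R$ has $O(\sqrt R)$ corners in this range. By \eqref{eq:mode}, $x$ is a uniformly Lipschitz function of $S_0$. So the set of such $x$ for which $S_0$ is within $R^{1/4}$ of a corner has length $O(R^{3/4})$. The variable $\sqrt{q_R}\,v$ has density $O(1/R)$, and falls in this set with probability $O(R^{-1/4})$.

For the other values of $x$ we have $u''(S_0)\in\{a,-b\}$, and by \eqref{eq:mode} $u''(S)=u''(S_0)$ with probability $1-O(R^{-1/2})$ under $\langle\cdot\rangle_{x,X}$. Both bounds in \eqref{eq:BLCR} then equal $(1-Xu''(S_0))^{-1}+o(1)$. Thus $F''(x,X)$ is within $o(1)$ of $a_X$ or of $-b_X$. Letting $R\to\infty$ and then $L\to\infty$ proves \eqref{eq:saturate}. For large $R$, Lemma~\ref{lem:AT} now gives
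\begin{equation}\label{eq:strict}
p<\pRS,\qquad\cF_u(\rho_R)<\cG(\rho_R,q_R).
\end{equation}

\textbf{Step 4: no other radius reaches the stationary value.} Let $\bar U(\rho)$ be the minimum of $\cG(\rho,q)$ over those $q\in[0,\rho)$ with $X\le\bar X$. It is continuous, and $\cF_u\le\bar U$. It tends to $-\infty$ as $\rho\to0$ (take $q=0$) and as $\rho\to\infty$ (take $X=\bar X$ and note that $\kappa\bar X>\kappa X_z>1$).

Let $\rho$ be any maximizer of $\bar U$. Every minimizing $q$ has $\partial_q\cG\ge0$, so $q\ge\alpha X^2\E(F')^2>0$. By Danskin's theorem in the variables $(\rho,X)$, one of the minimizers has $\hk\le\kappa$. Then \eqref{eq:lower} gives $\rho\ge R^2/C^2$. By \eqref{eq:dG}, the function $I(q)=2X^2\partial_q\cG$ has derivative
\[
\partial_qI=1-\alpha X^2\E(F'')^2+2\alpha X\,\E\big[(F')^2(1+XF'')\big].
\]
At a zero of $I$ with $X\le\bar X$, Lemma~\ref{lem:curv} bounds this from below by
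\[
-C+\frac{2q}{X(1+bX)}\ \ge\ -C+\frac{2(\rho-\bar X)}{\bar X(1+b\bar X)}\ >\ 0
\]
for large $R$. So $I$ has at most one zero in this range, where it passes from negative to positive values, and the minimizer is unique. Danskin's theorem now gives $\hk=\kappa$, and Proposition~\ref{prop:apriori} gives $X\le X_z<\bar X$. The minimizer is therefore interior, and $(\rho,q)$ is stationary.

Thus $\rho_R$ is the only maximizer of $\bar U$, and $\bar U(\rho_R)=\cG(\rho_R,q_R)$. With \eqref{eq:strict}, we get $\cF_u(\rho)<\cG(\rho_R,q_R)$ for every $\rho$. Since $\cF_u$ attains its maximum, $p<\cG(\rho_R,q_R)$.
\end{proof}

\begin{remark}\label{rem:literal}
The lower bound of \cite{CCGM} is $\sup_\rho\inf_r\sup_q\inf_\delta\Phi$, with $\delta\in[0,\alpha C]$ and $X\le\min(\rho,1/\kappa)$. Take $\rho=\rho_R>1/\kappa$ and any $r$. The minimizing $\delta$ does not depend on $q$, and $X=1/(\kappa+\delta)\le1/\kappa<\bar X$ is an admissible choice. For this choice $\Phi=\cG(\rho_R,\rho_R-X)\ge\bar U(\rho_R)>p$. So that bound fails for $u_R$, which satisfies all the hypotheses of \cite{CCGM} except concavity.
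\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:neg} ii) and of the last claim]
Choose a bounded even $u_1$ satisfying A1 and A2, with $u_1''=a$ on $[-1,1]$. Put $u(s)=R^2u_1(s/R)$. By Lemma~\ref{lem:AT}, it suffices to show that all stationary points are unstable for large $R$.

If $q>0$, the function $\psi(v)=XF'(\sqrt q\,v,X)/\sqrt q$ is odd and bounded, and $\alpha\E\psi^2=1$. It is not linear, so the Gaussian Poincar\'e inequality is strict and gives $\alpha X^2\E(F'')^2=\alpha\E(\psi')^2>1$.

Suppose that for a sequence $R\to\infty$ there are stationary points with $q=0$ that are not unstable. Set $j=XF''(0,X)$, so that $\alpha j^2\le1$ and $\kappa X=1+\alpha j$. Also $X\ge(\kappa+\alpha b)^{-1}$. Along a subsequence $(X,j)$ converges. Under $\langle\cdot\rangle_{0,X}$ the variable $S$ is centered with bounded variance $X(1+j)$, so $\langle u''(S)\rangle_{0,X}\to a$. In the limit, the lower bound in \eqref{eq:BLCR} reads $(1+j)(1-aX)\ge1$. Hence $aX<1$, $j\ge aX/(1-aX)$, and
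\[
\kappa\ge a\Big(\frac1{aX}+\frac\alpha{1-aX}\Big)\ge a(1+\sqrt\alpha)^2,
\]
a contradiction.

Finally, fix either example and let $\lambda>0$. Taking $m=0$ shows that $\pRS(1,\lambda)\ge\pRS(1,0)$. By Lemma~\ref{lem:rot}, on $\{Q_{11}\le L\}$ the Hamiltonian differs from the one at $\lambda=0$ by $O(N(\gamma-1))+o(N)$. For $L$ large the complement contributes at most $e^{N(p-1)}$. So $\limsup_Np_N(1,\lambda)\le p+O(\lambda^2)$, and the gap persists for small $\lambda$.
\end{proof}

\section{The threshold in some learning settings}\label{sec:examples}

The ratio $\kappa_*/a$ depends only on $\alpha$ and $b/a$, and it increases with $b/a$. At $\alpha=1$, solving \eqref{eq:zstar} gives the following rounded values.
\begin{center}
\begin{tabular}{l|ccc|c}
 & $b/a\to0$ & $b=a$ & $b/a\to\infty$ & without A3\\ \hline
$z_*$ & $0$ & $0.23$ & $0.47$ & \\
threshold for $\kappa/a$ & $2.91$ & $3.14$ & $3.36$ & $4$
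\end{tabular}
\end{center}
The sigmoid loss $-u(s)=1/(1+e^s)$ has $a=b=1/(6\sqrt3)$. At $\alpha=1$ the replica-symmetric formula is therefore exact for all $\kappa\ge0.31$, at every temperature and signal strength. For $b=a$ and large $\alpha$ the gain over log-concavity is of leading order, since $\kappa_*\approx0.68\,a\alpha$.

As $b/a\to0$, the ratio $\kappa_*/a$ tends to $(1+\sqrt{\alpha/2})^2$, the Marchenko--Pastur edge for half of the patterns. A sign constraint produces the same factor $1/2$ in non-negative principal component analysis \cite{MR}.

\section{Conclusions and perspectives}

For ridge regularization, the variational description of \cite{CCGM} extends to non-convex losses up to a sharp curvature threshold. For general losses the threshold is the Marchenko--Pastur edge, and the outlying eigenvalue created by the signal does not raise it. For monotone losses it lies strictly inside the region where log-concavity fails. Below the threshold, even uniqueness of the solution of the fixed-point equations does not make the formula correct.

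Two questions are left open. The thresholds are optimal as conditions uniform in $\lambda$, but our counterexamples have a weak signal, so at a fixed $\lambda>0$ a smaller ridge may suffice. Also, Theorem~\ref{thm:pos} uses the rotation invariance of the ridge penalty. The counterexamples limit any extension to the full class of log-concave priors of \cite{CCGM}, which contains the ridge, but we have not proved that $\kappa\ge\kappa_*$ is sufficient in that class.

\appendix
\section{Lemmata}

\subsection{Spherical shells}

\begin{lemma}\label{lem:shell}
For $L$-Lipschitz $w$, \eqref{eq:shell} holds with a constant depending only on $\alpha,\kappa,\rho,L$. If moreover $w\in C^2$ and $w''\ge-b$, then $\cF_w$ is locally semiconvex as a function of $\sqrt\rho$.
\end{lemma}

\begin{proof}
Let $P_N(w,\rho)=N^{-1}\log\int e^{\sum_{\mu\le M}w(\sqrt\rho\,S_\mu)}\omega_N(d\sigma)$. For bounded $w$, Theorem~\ref{thm:OA} and Brownian scaling give
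\[
P_N(w,\rho)\longrightarrow\inf_\zeta\{\alpha V_w(\zeta)+\mathcal S(\zeta)\},
\]
with $\zeta$ defined on $[0,\rho]$. Changing $o(N)$ patterns does not affect the limit.

For general $w$, let $w_n$ agree with $w$ on $[-n,n]$ and be constant on each side. Then $|w(x)-w_n(x)|\le Lx^2/n$. On $\{\|Z\|_{\rm op}\le C\sqrt N\}$ this gives $|P_N(w,\rho)-P_N(w_n,\rho)|\le C/n$. In both $V_w$ and $V_{w_n}$, a control with $\E\int\zeta\eta^2>4L^2\rho$ does worse than $\eta=0$. For the other controls the terminal position has second moment at most $2\rho+8L^2\rho^2$. Hence $|V_w(\zeta)-V_{w_n}(\zeta)|\le C/n$ uniformly in $\zeta$, and the limit holds for $w$.

On the same event $P_N(w,\cdot)$ is Lipschitz in $\sqrt\rho$, uniformly in $N$. Polar coordinates and Stirling's formula then give \eqref{eq:shell}. If $w''\ge-b$, the second derivative of $P_N$ in $\sqrt\rho$ is at least $-b\|Z\|_{\rm op}^2/N$, and semiconvexity passes to the limit.
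\end{proof}

\subsection{The threshold function}

\begin{lemma}\label{lem:K}
On $[0,\infty)$ we have $K'>0$, and $K(z)\to\infty$ as $z\to\infty$. Equation \eqref{eq:zstar} has a unique solution, and \eqref{eq:sign} and \eqref{eq:sandwich} hold.
\end{lemma}

\begin{proof}
Let $n=\sqrt{n_2}=\|(v+z)_+\|_{L^2}$. This function is convex and unbounded, with $n'=n_1/n>0$. We have $K=1+\alpha n_0+\sqrt\alpha\,(n+n_0/n)$. Since $n_0\le n_2$,
\[
K'=\alpha\varphi+\sqrt\alpha\,\big(\varphi/n+n'\,(1-n_0/n_2)\big)>0 .
\]
The left-hand side of \eqref{eq:zstar} decreases from $1/2$. The right-hand side increases from $0$ to $\infty$, because $n_1k=n'/\sqrt\alpha$ is non-decreasing. So $z_*$ exists and is unique.

Apply \eqref{eq:key} with $s=X_z$, $\kappa=aK(z)$ and $J=a_s\one_{\{v>-z\}}$. Here $sa_s=k$, $sb_s=k/[\frac ab+(1+\frac ab)k]$ and $1-\alpha k^2n_0=\alpha k^2zn_1$. We obtain
\[
\frac{s^2\Delta_\kappa(s)}{(1-as)(1+bs)}=\alpha k^2\Big[zn_1-\frac{1-n_0}{\frac ab+(1+\frac ab)k}\Big],
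\]
which proves \eqref{eq:sign}.

The first inequality in \eqref{eq:sandwich} is $K(0)<K(z_*)$. For the second, put $t=\kappa_*X_{z_*}=1+\alpha\,\E\,v\psi_{z_*}$, where $\psi_z=k(z)(v+z)_+$. As $\psi_z\ge0$ and $\alpha\E\psi_z^2=1$, we have $t\le1+\sqrt{\alpha/2}$. By \eqref{eq:sign},
\[
0=\Delta_{\kappa_*}(t/\kappa_*)=\kappa_*\Big(\frac{\kappa_*}{t^2}-a\Big)+b\big(\kappa_*-a(\alpha-1+2t)\big).
\]
The first term is positive, since $\kappa_*>aK(0)\ge at^2$. Hence $\kappa_*<a(\alpha-1+2t)\le a(1+\sqrt{2\alpha}+\alpha)$.
\end{proof}

\end{document}
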